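# Consistent Estimation of the GSD-Front without a VC Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen, Schollmeyer, Rodemann, Blocher and Augustin compare classifiers under several quality metrics by means of the GSD-front. Their consistency theorem for its empirical version assumes a finite VC dimension and an antisymmetric dominance order, and uses a tolerance of order $s^{-1/4}$ for $s$ data sets. We improve it in three respects. (1) We remove both assumptions. If the range of the metrics is a countable union of semialgebraic sets, one data-driven estimator is strongly consistent whenever the front is defined in their sense. For general analytic ranges, we replace the VC condition by a necessary and sufficient one. (2) In finite VC dimension our tolerance is asymptotic to $\sqrt{\kappa\log\log s/s}$ for any chosen $\kappa>2$, and the constant $2$ is optimal. (3) We show that two ingredients cannot be dropped by any estimator: the measurability condition in the definition of the front, and knowledge of the range. The second point also corrects the original statement.

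## 1 Introduction

Generalized stochastic dominance (GSD) ranks one classifier above another if its expected utility is at least as high for every utility compatible with a given collection of ordinal and cardinal metrics. The classifiers that are not strictly dominated form the *GSD-front*. The main theorem of Jansen et al. [1, Theorem 1] says that this set can be recovered from a growing sample of data sets. It has two restrictive hypotheses.

**Finite VC dimension:** The upper level sets of the utilities must form a VC class. This fails as soon as two ordinal metrics, such as training time and test time, vary freely over intervals.

**Antisymmetry:** No two classifiers may be equivalent. This is an assumption on the unknown order that is being estimated.

The definition of the front in [1] contains a third requirement, which looks purely technical: all compatible utilities must be measurable. Our main finding is that, for a large class of ranges, this requirement alone makes the front estimable.

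### 1.1 Our contribution

**Consistency:** Theorem 1 recovers the whole GSD-preorder, and hence the front, without either hypothesis. Theorem 2 characterizes the ranges on which the empirical front works for every distribution.

**Optimal tolerance:** Theorem 3 replaces $s^{-1/4}$ by the exact iterated-logarithm boundary. It also shows that outside the VC case no fixed tolerance works for all distributions.

**Limits of estimation:** Theorem 4 gives a finite union of line segments on which, without the measurability requirement, no estimator is consistent. Proposition 1 shows that the range has to be known.

**Testing:** Theorem 5 gives consistent finite-sample tests for membership in the front.

### 1.2 Related work

GSD was applied to classifiers in [2], and the front of [1] has since been used for text generation [3]. We know of no stronger consistency theorem for it than that of [1]. Recent work on stochastic dominance treats sequential tests [4] and transport-based relaxations of multivariate orders [5, 6]. For isotone indicators, the uniform law of large numbers was characterized by Wright [7].

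Our main tool is Talagrand's notion of a *stable* class [8, 9, 10]. Talagrand [8] showed that, under Martin's axiom, pointwise compact classes of Lebesgue measurable functions are stable. Shelah and Fremlin [11] showed that this is not provable from the usual axioms of set theory. Our key step (Lemma 2) proves the implication without extra axioms for classes given by semialgebraic constraints. It combines the transfinite construction behind Talagrand's result with a general position argument based on Mycielski's theorem [12]. Theorem 2 parallels van Handel's characterization of separable universal Glivenko–Cantelli classes [13].

Rademacher penalties are due to [14, 15], and we take the use of reverse submartingales for time-uniform bounds from [16]. The perturbation and randomization arguments in our impossibility proofs follow the pattern of [17, 18]. The new element there is the reduction from GSD. Theorem 4 ii) is a routine argument in the style of [19].

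## 2 Decision-theoretic preliminaries

Let $\mathcal C$ be a finite set of classifiers and $\Phi:\mathcal C\times\mathcal D\to[0,1]^n$ a vector of metrics, of which the first $z$ are cardinal. Write $A=\Phi(\mathcal C\times\mathcal D)$ for its **range**. We assume that $A$ is analytic, as it is when $\mathcal D$ is standard Borel and $\Phi$ is Borel. This replaces the assumption in [1] that the statistics are measurable.

The preference system of [1] consists of the componentwise order $R_1^*$ on $A$ and a relation $R_2^*$ on comparable pairs. For $x\ge y$ and $x'\ge y'$, we have $((x,y),(x',y'))\in R_2^*$ if
$$x_j-y_j\ge x'_j-y'_j\quad(j\le z),\qquad x_j\ge x'_j\ge y'_j\ge y_j\quad(j>z).$$

**Definition 1.** Let $\mathcal N$ be the set of isotone functions $u:A\to[0,1]$ such that $u(x)-u(y)\ge u(x')-u(y')$ whenever $((x,y),(x',y'))\in R_2^*$.

A *representation* in the sense of [1] must in addition turn strict relations into strict inequalities. The function $\ell(x)=\frac1n\sum_jx_j$ is a representation, and so is $(1-t)u+t\ell$ for $u\in\mathcal N$ and $0<t\le1$. Thus $\mathcal N$ is the uniform closure of the $[0,1]$-valued representations.

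Scaling to $[0,1]$ is implicit in the proof in [1]; without it the statistic below would equal $0$ or $-\infty$. It loses nothing if $A$ has a least and a greatest element.

For a random data set $T$, put $\Phi_C=\Phi(C,T)$ and let $\mu_C$ be its completed law. A **problem** consists of $A$ and the joint law of $(\Phi_C)_{C\in\mathcal C}$. Every law on $A^{\mathcal C}$ arises in this way.

**Definition 2.** Write $C\succsim C'$ if $\mathbb Eu(\Phi_C)\ge\mathbb Eu(\Phi_{C'})$ for all $u\in\mathcal N$ that are measurable for the laws of all classifiers. The **GSD-front** is
$$\operatorname{gsd}(\mathcal C)=\{C:\text{there is no }C'\text{ with }C'\succ C\}.$$
The problem is **admissible** if every $u\in\mathcal N$ is $\mu_C$-measurable for every $C$.

In [1, Definitions 5 and 6] the front is defined only if $u\circ\Phi_C$ is integrable for every representation $u$. On a standard probability space, this implies admissibility. Definition 2 extends the front to the remaining problems so that we can ask whether the requirement matters.

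**Definition 3.** A set $K\subseteq A$ is **shattered with a margin** if there are $a<b$ such that, for every $S\subseteq K$, some $u\in\mathcal N$ is at least $b$ on $S$ and at most $a$ on $K\setminus S$.

Let $\mathcal I_\Phi$ be the class of sets $\{u\ge c\}$ with $u$ a representation and $c\in[0,1]$. By uniform approximation, a set shattered with a margin is shattered by $\mathcal I_\Phi$. Under the VC assumption of [1], such sets therefore have bounded finite size.

## 3 Estimating the GSD-front

Let $T_1,T_2,\dots$ be i.i.d. copies of $T$. For a pair $(C,C')$ put $g_i(u)=u(\Phi(C,T_i))-u(\Phi(C',T_i))$, and define
$$d_s(C,C')=\min_{u\in\mathcal N}\frac1s\sum_{i\le s}g_i(u),\qquad \rho_s(C,C')=\mathbb E_\sigma\max_{u\in\mathcal N}\frac1s\sum_{i\le s}\sigma_ig_i(u).$$
Here $\mathbb E_\sigma$ averages over independent fair signs $\sigma_i$. The extrema are attained because $\mathcal N$ is closed in the compact space $[0,1]^A$.

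**Definition 4.** The **$\varepsilon$-empirical GSD-front** is
$$\operatorname{egsd}^{\varepsilon}_s(\mathcal C)=\{C:\text{there is no }C'\text{ with }d_s(C',C)\ge-\varepsilon>d_s(C,C')\}.$$
For a fixed $\kappa>2$ and $s\ge3$, the **data-driven tolerance** is
$$\hat\varepsilon_s=5\max_{C,C'}\rho_s(C,C')+\sqrt{\frac{\kappa\log\log s}{s}}.$$

**Remark 1.** This differs from [1] in two ways. First, [1] uses $d_s(C,C')<0$ as the second condition. We call that the *original rule*.

Second, [1] defines $d_s$ using only the relations among the observed scores, whereas its proof works with the utilities on all of $A$, as we do. The two statistics coincide for $z=0$. In general only the version in the proof can be consistent, as the next result shows.

**Proposition 1.** *Let $n=z=2$. Consider the admissible problems in which $\mathcal I_\Phi$ has VC dimension one, $\succsim$ is antisymmetric, and every point of $A$ is observed with positive probability. No estimator that depends on the observed scores alone converges in probability to $\operatorname{gsd}(\mathcal C)$ in all of them.*

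From now on $A$ is known. We call an estimator *strongly consistent* if, almost surely, it equals $\operatorname{gsd}(\mathcal C)$ for all large $s$. All proofs are in Appendix B.

**Theorem 1.** *Assume any one of the following.*

- *(a) The problem is admissible, and either $A$ is a countable union of semialgebraic sets or $z=0$.*
- *(b) No Cantor set in $A$ is shattered with a margin.*
- *(c) Each $\mu_C$ has a density with respect to a product of $\sigma$-finite Borel measures on $[0,1]$.*
- *(d) The problem is admissible and Martin's axiom holds.*

*Then the problem is admissible and $\hat\varepsilon_s\to0$ almost surely. Moreover, almost surely for all large $s$,*
$$d_s(C,C')\ge-\hat\varepsilon_s\iff C\succsim C'\qquad\text{for all }C,C'\in\mathcal C.\tag{1}$$
*In particular, $\operatorname{egsd}_s^{\hat\varepsilon_s}(\mathcal C)$ is strongly consistent. The same holds for every tolerance that, almost surely, tends to zero and is eventually at least $\hat\varepsilon_s$. If $\succsim$ is antisymmetric, the original rule is strongly consistent with these tolerances as well.*

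**Remark 2.** The ranges in (a) include boxes, grids, countable sets, polyhedra, regions given by polynomial constraints, and countable unions of these. Condition (b) is much weaker than finite VC dimension, since it allows even infinite sets to be shattered. Cases (a)–(c) use no additional axiom.

Among conditions on the range alone, (b) cannot be weakened.

**Theorem 2.** *Let $A$ contain two distinct comparable points. The following are equivalent.*

- *i) No Cantor set in $A$ is shattered with a margin.*
- *ii) Every problem on $A$ is admissible.*
- *iii) For every problem on $A$ there is a deterministic sequence $\varepsilon(s)\to0$ for which $\operatorname{egsd}_s^{\varepsilon(s)}(\mathcal C)$ is strongly consistent.*

We next determine how small the tolerance can be.

**Theorem 3.**

- *i) If $\mathcal I_\Phi$ has VC dimension $h<\infty$, then $\hat\varepsilon_s\le\sqrt{\kappa\log\log s/s}+c_0\sqrt{h/s}$ for an absolute constant $c_0$.*
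- *ii) There is a problem with $|A|=3$ and antisymmetric $\succsim$ in which strong consistency fails for every tolerance that satisfies $\limsup_s\varepsilon_s/\sqrt{2\log\log s/s}<1$ almost surely.*
- *iii) There is a countable range on which every deterministic sequence $\varepsilon(s)\to0$ fails, even in probability, for some problem with antisymmetric $\succsim$.*

By part i), $s^{-1/4}\ge\hat\varepsilon_s$ eventually when $h<\infty$. Hence Theorem 1(b) contains [1, Theorem 1], read as in Remark 1.

Finally, admissibility in Theorem 1(a) is not an artifact of our estimator. Call $A$ a **product range** if $z=0$, or if $A=[0,1]^z\times O$ where $O$ has a least element.

**Theorem 4.**

- *i) Let $n=5$ and $z=1$. There is a range $A$, consisting of $\mathbf 0$, $\mathbf 1$ and finitely many line segments, on which no estimator converges in probability to $\operatorname{gsd}(\mathcal C)$ for all problems. This holds even for two classifiers and antisymmetric $\succsim$.*
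- *ii) On a product range, there is an estimator that is strongly consistent for all problems, admissible or not.*

## 4 Statistical testing

Fix $C\in\mathcal C$ and $\alpha\in(0,1)$, and put $\lambda=\log(2/\alpha)$. Reject the pairwise hypothesis $C'\succsim C$ if
$$d_s(C',C)<-4\rho_s(C',C)-\sqrt{2\lambda/s}-4\lambda/s.$$
We combine these tests as in [1]. The *static* test rejects $H_0:C\notin\operatorname{gsd}(\mathcal C)$ if the pairwise hypothesis is rejected for every $C'\ne C$. The *dynamic* test runs the pairwise tests at level $\alpha/(|\mathcal C|-1)$. It asserts $C\in\operatorname{gsd}(\mathcal S)$, where $\mathcal S$ consists of $C$ and the competitors whose hypotheses were rejected.

**Theorem 5.** *In every admissible problem and for every $s$, each test makes a false assertion with probability at most $\alpha$. Under any of (a)–(d), almost surely every false pairwise hypothesis is rejected for all large $s$.*

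The scores of different classifiers on the same data set may be arbitrarily dependent.

## 5 Benchmarking with continuous metrics

The consistency guarantee for the experiments in [1] relies on the ordinal metrics having been discretized. This is no longer needed.

**Corollary 1.** *Let $A=[0,1]^n$. Then $\operatorname{egsd}_s^{\hat\varepsilon_s}(\mathcal C)$ is strongly consistent in every admissible problem, although $\mathcal I_\Phi$ has infinite VC dimension if $n-z\ge2$. The statistic $d_s$ and each maximum in $\rho_s$ are values of linear programs with at most $z+2s$ variables and $O(s^2+z)$ constraints.*

## 6 Concluding remarks

**Summary:** On countable unions of semialgebraic sets, the condition that makes the GSD-front well defined also makes it estimable. One estimator covers all these problems, and in the VC case its tolerance comes arbitrarily close to the optimal one.

**Limitations and future research:** 1.) *Irregular ranges:* For an admissible problem outside (a)–(c), our proof needs Martin's axiom. We do not know whether this can be avoided. 2.) *Computation:* On a general infinite range, $d_s$ is an infinite linear program, and we give no algorithm for it.

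## A Mathematical background

### A.1 Stable classes and Cantor sets

Let $\mu$ be a complete probability measure. A class $\mathcal F$ of functions is *$\mu$-stable* if, for every measurable $E$ with $\mu(E)>0$ and all $a<b$, there is a $k$ such that
$$D_k=\{(x,y)\in E^k\times E^k:\exists f\in\mathcal F\ \forall i\ \ f(x_i)\le a,\ f(y_i)\ge b\}$$
has outer measure less than $\mu(E)^{2k}$.

**(F1)** ([9]; [10, 465M]) If $\mathcal F$ is uniformly bounded and $\mu$-stable, then its members are measurable. Moreover, $\sup_{f\in\mathcal F}|\frac1s\sum_{i\le s}f(X_i)-\int f\,d\mu|\to0$ almost surely for i.i.d. $X_i\sim\mu$.

**(F2)** ([12]) Let $\tau$ be a nonzero finite atomless Borel measure on a compact set $K\subseteq\mathbb R^n$. Let $M_j\subseteq K^{k_j}$ be countably many $\tau^{k_j}$-null sets. Then $K$ contains a Cantor set $P$ such that no tuple of distinct points of $P$ lies in any $M_j$.

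The original statement of (F2) concerns Lebesgue measure. It transfers by the isomorphism theorem for measures and the perfect set theorem for Borel sets.

We also use three classical facts. Analytic sets are universally measurable. Projections of semialgebraic sets are semialgebraic. Under Martin's axiom, a union of fewer than $\mathfrak c=2^{\aleph_0}$ null sets is null.

### A.2 Concentration inequalities

The following can be found in [20, Chapters 6 and 13]. Let $H$ be a function of $m$ independent variables.

**(F3)** If changing one variable changes $H$ by at most $c$, then $\mathbb Ee^{t(H-\mathbb EH)}\le e^{t^2mc^2/8}$.

**(F4)** Suppose $H\ge0$, and there are functions $H_i$ not depending on the $i$th variable with $0\le H-H_i\le1$ and $\sum_i(H-H_i)\le H$. Then $\Pr(H<\mathbb EH-\sqrt{2\lambda\mathbb EH})\le e^{-\lambda}$ for all $\lambda>0$.

**(F5)** If a class $\mathcal I$ has VC dimension $h\ge1$, then $\mathbb E_\sigma\max_{S\in\mathcal I}\sum_{i\le s}\sigma_i1_S(x_i)\le c\sqrt{hs}$ for all $x_1,\dots,x_s$, with $c$ an absolute constant.

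## B Proofs

### B.1 Proof of Theorem 1

For a closed set $Q\subseteq[0,1]^k$, let
$$B(Q)=\{x\in A^k:\text{no }u\in\mathcal N\text{ has }(u(x_1),\dots,u(x_k))\in Q\}.$$

**Lemma 1.** *The set $B(Q)$ is analytic. If $A$ is a countable union of semialgebraic sets, or if $z=0$, then $B(Q)$ is the intersection of $A^k$ with a countable union of semialgebraic sets.*

**Proof.** Each constraint defining $\mathcal N$ is closed and involves at most four points. By compactness of $[0,1]^A$, we have $x\in B(Q)$ if and only if there are $r\ge0$ and $y\in A^r$ such that the constraints among the entries of $(x,y)$ already exclude values in $Q$ at $x$.

Let $S_r\subseteq([0,1]^n)^{k+r}$ be the set of all $(x,y)$ with this property. Membership depends only on which relations $R_1^*$ and $R_2^*$ hold among the entries. So $S_r$ is a finite Boolean combination of half-spaces, and
$$B(Q)=\bigcup_r\operatorname{proj}(S_r\cap A^{k+r}).$$
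This proves the claims for analytic $A$ and for countable unions of semialgebraic sets.

If $z=0$, then $\mathcal N$ consists of all isotone functions into $[0,1]$. Such a function on a finite set $F$ extends to $A$ by $p\mapsto\max(\{0\}\cup\{u(x):x\in F,\ x\le p\})$. Hence $B(Q)=S_0\cap A^k$. $\square$

Taking $Q=\{t:\sum_ic_it_i\ge c\}$ shows that $x\mapsto\max_u\sum_ic_iu(x_i)$ is universally measurable. In particular, $d_s$ and $\rho_s$ are random variables.

**Lemma 2.** *Under each of (a)–(d), the class $\mathcal N$ is $\mu_C$-stable for every $C$.*

**Proof.** Put $\mu=\mu_C$ and suppose that stability fails for $E,a,b$. By Lemma 1 each $D_k$ is measurable, so it has full measure in $E^{2k}$. We may therefore shrink $E$ to a compact subset of $A$ of positive measure.

For $J\subseteq\{1,\dots,k\}$ let
$$Q_J=\{t\in[0,1]^k:t_i\ge b\text{ for }i\in J,\ t_i\le a\text{ for }i\notin J\},$$
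and put $B_k=E^k\cap\bigcup_JB(Q_J)$.

Place the entries of a tuple in $B(Q_J)$ into the corresponding high and low positions of a $2k$-tuple. No choice of the other entries gives an element of $D_k$. By Fubini's theorem,
$$\mu^k(B_k)=0\qquad\text{for all }k.\tag{2}$$
Since $B_2$ contains the diagonal of $E^2$, the measure $\mu$ is atomless on $E$.

Call $G\subseteq E$ *free* if no tuple of distinct points of $G$ lies in any $B_k$. By compactness of $\mathcal N$, a free set is shattered with the margin $(a,b)$.

*Case (b).* By (2) and (F2), there is a free Cantor set, which is a contradiction.

*Case (c).* We may take the dominating measure $\nu$ to be a product of probability measures. Let $E'$ be the part of $E$ where the density is positive. The coordinatewise quantile map is isotone and carries Lebesgue measure to $\nu$. The preimage of $E'$ thus has positive Lebesgue measure.

By the density theorem, this preimage fills more than a fraction $1-2^{-n}$ of some cube. It therefore meets both the lowest and the highest of the $2^n$ half-size subcubes in positive measure. So $\{(x,y)\in E'\times E':x\ge y\}$ has positive $\nu^2$-measure, and hence positive $\mu^2$-measure. This set lies in $B_2$, contradicting (2).

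*Reduction for (a) and (d).* It suffices to find a compact $L\subseteq E$ with $\mu(L)>0$ and disjoint sets $G_0,G_1\subseteq L$ such that:

- $G_0\cup G_1$ is free, and
- each $G_i$ meets every compact subset of $L$ of positive measure.

Indeed, some $u\in\mathcal N$ is then at most $a$ on $G_0$ and at least $b$ on $G_1$. By admissibility $u$ is measurable. One of $L\cap\{u>a\}$ and $L\cap\{u<b\}$ therefore contains a compact set of positive measure. The first misses $G_0$ and the second misses $G_1$, a contradiction.

Given $L$, list as $(K_\xi,i_\xi)_{\xi<\mathfrak c}$ all pairs consisting of a compact subset of $L$ of positive measure and an element of $\{0,1\}$. We will choose distinct points $x_\xi\in K_\xi$ that form a free set, and put $G_i=\{x_\xi:i_\xi=i\}$.

*Case (a), step 1: a minimal algebraic set.* Descending chains of real algebraic sets terminate. So there is an algebraic set $V\subseteq\mathbb R^n$ that is minimal subject to $\mu(V\cap E)>0$. Let $\tau$ be the restriction of $\mu$ to $V\cap E$, and let $L\subseteq V\cap E$ be its support.

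Call a polynomial on $(\mathbb R^n)^k$ *nontrivial* if it does not vanish identically on $V^k$. For $k=0$ this means a nonzero constant. We claim:
$$\text{a nontrivial polynomial has a }\tau^k\text{-null zero set.}\tag{3}$$
For $k=1$ this is the minimality of $V$. For larger $k$, choose $v\in V^k$ with $f(v)\ne0$. Then $f(x,v_2,\dots,v_k)\ne0$ for $\tau$-almost all $x$, and $f(x,\cdot)$ is nontrivial for these $x$. Induction and Fubini's theorem give (3).

*Step 2: covering $B_k$ by zero sets.* By Lemma 1, $B_k$ is a countable union of sets $S\cap E^k$ with $S$ semialgebraic. Describe $S$ by sign conditions on finitely many polynomials.

Suppose that none of the nontrivial ones vanishes at some $x\in S\cap L^k$. Then all the signs are constant on a neighbourhood of $x$ in $V^k$. This neighbourhood lies in $S$ and has positive $\tau^k$-measure, contradicting (2).

Hence there is a countable family $\mathcal Z$ of nontrivial polynomials whose zero sets cover every $B_k\cap L^k$.

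*Step 3: Cantor sets in general position.* Let $K\subseteq L$ be compact with $\tau(K)>0$. We claim that $K$ contains a Cantor set $P_K$ on which every nontrivial polynomial on $\mathbb R^n$ has only finitely many zeros.

For each $d$, choose polynomials $h_1,\dots,h_{r(d)}$ whose restrictions to $V$ form a basis of the restrictions of all polynomials of degree at most $d$. By linear independence, $\det(h_i(x_j))_{i,j\le r(d)}$ is nontrivial. By (3), its zero set is null.

Apply (F2) to these countably many null sets to obtain $P_K$. A polynomial of degree at most $d$ with $r(d)$ distinct zeros in $P_K$ then vanishes on $V$. This proves the claim.

*Step 4: the recursion.* We maintain the following property: substituting distinct chosen points for any of the arguments of any $f\in\mathcal Z$ leaves a nontrivial polynomial. It holds initially. It passes through limit stages because each substitution involves finitely many points.

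At stage $\xi$, consider a polynomial $g$ obtained by such a substitution, together with one of its remaining arguments. Since $g$ is nontrivial, we can fix its other remaining arguments at points of $V$ so as to obtain a nontrivial polynomial $\tilde g$ on $\mathbb R^n$. If $\tilde g(x)\ne0$, substituting $x$ for the selected argument leaves $g$ nontrivial.

There are at most $\max(|\xi|,\aleph_0)<\mathfrak c$ such polynomials $\tilde g$. Each has finitely many zeros in $P_{K_\xi}$, which has cardinality $\mathfrak c$. So we can choose $x_\xi\in P_{K_\xi}$ outside all these zero sets and different from all earlier points. The property is preserved.

In the end, no $f\in\mathcal Z$ vanishes at a tuple of distinct chosen points. By step 2, the chosen points form a free set.

*Case (d).* This is the argument of [8]. Take $L=E$ and enlarge each $B_k$ to a Borel null set. Maintain the property that substituting distinct chosen points into $B_k$ leaves a null section, which is empty if all arguments are substituted.

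By Fubini's theorem, each such section and each of its remaining arguments exclude only a null set of new points. Under Martin's axiom, these fewer than $\mathfrak c$ null sets and the earlier points cannot cover $K_\xi$. $\square$

**Lemma 3.** *Let the problem be admissible and $C\succsim C'$. For $m\ge1$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$,*
$$-d_s(C,C')\le\frac{4s}{m}\rho_s(C,C')+\sqrt{\frac{2\lambda}m}+\frac{4\lambda}m\qquad\text{for all }s\ge m.$$

**Proof.** Put $Y_s=-d_s(C,C')$ and $\rho_s=\rho_s(C,C')$. Let $g'_i$ be computed from an independent sample, with expectation $\mathbb E'$. Since $\mathbb E'g'_i(u)\ge0$ for every $u$,
$$Y_m\le\mathbb E'\max_u\frac1m\sum_{i\le m}\bigl(g'_i(u)-g_i(u)\bigr).$$
Inserting random signs gives $\mathbb EY_m\le2\mathbb E\rho_m$.

By convexity of the maximum, $Y_{s+1}$ is at most the average of its $s+1$ leave-one-out versions. So $(Y_s)$ is a reverse submartingale for the exchangeable filtration, as is $(e^{tY_s})$ for $t>0$. Doob's inequality and (F3) with $c=2/m$ give
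$$\Pr\Bigl(\sup_{s\ge m}Y_s>\mathbb EY_m+\sqrt{2\lambda/m}\Bigr)\le e^{-\lambda}.$$

Next let $H=m\rho_m$, and let $H_i$ be the same expression without the $i$th summand. Jensen's inequality gives $H_i\le H$. In the same way, $m\rho_m\le s\rho_s$ for $s\ge m$.

If $u_\sigma$ attains the maximum in $H$ for the signs $\sigma$, then $H-H_i\le\mathbb E_\sigma[\sigma_ig_i(u_\sigma)]$. These upper bounds are at most $1$ and sum to $H$. By (F4), with probability at least $1-e^{-\lambda}$,
$$H\ge\mathbb EH-\sqrt{2\lambda\mathbb EH}\ge\tfrac12\mathbb EH-\lambda.$$
On this event $\mathbb EY_m\le4\rho_m+4\lambda/m$. Combining the bounds proves the lemma. $\square$

**Proof of Theorem 1.** By Lemma 2 and (F1), the problem is admissible and
$$d_s(C,C')\to\inf_{u\in\mathcal N}\mathbb Eg_1(u)\qquad\text{almost surely.}\tag{4}$$

To see that $\rho_s\to0$, take an infinite sequence of fair signs independent of the data. For almost every such sequence, the positive and the negative indices each have density $1/2$. Applying (F1) to the two subsamples gives $\max_u|\frac1s\sum_{i\le s}\sigma_ig_i(u)|\to0$ almost surely. Fubini's theorem and bounded convergence in $\sigma$ yield $\rho_s\to0$ almost surely. Thus $\hat\varepsilon_s\to0$.

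If $C\succsim C'$ fails, the limit in (4) is negative. So eventually $d_s(C,C')<-\hat\varepsilon_s$.

If $C\succsim C'$, choose $\theta\in(1,5/4)$ and $\beta>1$ with $2\theta\beta<\kappa$. Apply Lemma 3 with $m=\lceil\theta^j\rceil$ and $\lambda=\beta\log j$ for $j\ge2$. The failure probabilities are summable. So almost surely, for all large $j$ and all $s\in[\theta^j,\theta^{j+1})$,
$$-d_s(C,C')\le4\theta\rho_s+\sqrt{\frac{2\theta\beta\log j}{s}}+\frac{4\theta\beta\log j}{s}.$$
Here $\log j=(1+o(1))\log\log s$, so the right side is eventually at most $\hat\varepsilon_s$. This proves (1). Both directions persist for any eventually larger tolerance that tends to zero.

Finally, let $\succsim$ be antisymmetric and $C'\ne C$. Eventually the first condition in Definition 4 holds only if $C'\succ C$. In that case both versions of the second condition hold. For $C'=C$ neither does. So the two rules eventually agree. $\square$

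### B.2 Proof of Theorem 2

Assume i). Theorem 1(b) gives ii) and $\hat\varepsilon_s\to0$ almost surely. Choose increasing $s_k$ with $\Pr(\sup_{s\ge s_k}\hat\varepsilon_s>1/k)\le2^{-k}$, and put $\varepsilon(s)=1/k$ for $s_k\le s<s_{k+1}$. By the Borel–Cantelli lemma, $\varepsilon(s)\ge\hat\varepsilon_s$ eventually. This gives iii).

Conversely, let a Cantor set $K$ be shattered with margin $(a,b)$, and let $\nu$ be an atomless law on $K$. Applying Definition 3 to a non-$\nu$-measurable $S\subseteq K$ produces a non-measurable $u\in\mathcal N$. So ii) fails.

Now take distinct $p\ge q$ in $A$, and $\eta>0$ with $\eta<(1-\eta)(b-a)$. Let $(\Phi_C,\Phi_{C'})$ have law $\eta\delta_{(p,q)}+(1-\eta)\nu\otimes\nu$. Then $C\succ C'$, with strictness witnessed by $\ell$.

The draws from $\nu$ are almost surely distinct. So some $u\in\mathcal N$ is at most $a$ on those of $C$ and at least $b$ on those of $C'$. Hence
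$$\limsup_sd_s(C,C')\le\eta-(1-\eta)(b-a)<0\qquad\text{almost surely.}$$
For any $\varepsilon(s)\to0$, the empirical front eventually contains $C'$. So iii) fails. $\square$

### B.3 Proof of Theorem 3

i) The maximum in $\rho_s$ equals the supremum over $[0,1]$-valued representations. Each of these satisfies $u=\int_0^11_{\{u\ge c\}}\,dc$. Apply (F5) to the scores of $C$ and of $C'$ separately.

ii) Let $n=1$, $z=0$ and $A=\{0,\frac12,1\}$. Let $(\Phi_C,\Phi_{C'})$ equal $(1,0)$ or $(\frac12,1)$, each with probability $\frac12$. Then $C\succ C'$.

For $u=1_{\{1\}}$, the $g_i(u)$ are independent fair signs. By the law of the iterated logarithm, almost surely $d_s(C,C')<-\varepsilon_s$ infinitely often. At these times $C'$ lies in the empirical front.

iii) Let $n=2$, $z=0$ and $p=(\frac23,\frac23)$. Let $A$ consist of $p$, $\mathbf 1$ and the antichain $\{(t,1-t):t\in\mathbb Q\cap[\frac13,\frac23]\}$.

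Given $\varepsilon(s)\to0$, choose $s_k\ge4^k$ with $\varepsilon(s_k)<2^{-k-2}$ for $k\ge1$. Take disjoint subsets $J_k$ of the antichain with $|J_k|=ks_k^2$, and let $\nu$ spread mass $2^{-k}$ uniformly over $J_k$. Under the law $\frac12\delta_{(\mathbf 1,p)}+\frac12\nu\otimes\nu$ we have $C\succ C'$.

At time $s_k$, the probability that some point of $J_k$ has been observed for both classifiers is at most $1/k$. By Chebyshev's inequality, with probability tending to one, at least $2^{-k-2}s_k$ scores of $C'$ lie in $J_k$. The indicator of these scores together with $p$ and $\mathbf 1$ is isotone. So $d_{s_k}(C,C')\le-2^{-k-2}<-\varepsilon(s_k)$ with probability tending to one. $\square$

### B.4 Proof of Theorem 4

**Part i).** We build a range on which the front reveals whether a law on $[0,1)$ has a density. We then show that this cannot be decided from a sample.

*The range.* For $t\in[0,1)$ let $e(t)=(\frac{1+t}3,\frac{2-t}3)$ and $\vartheta t=t+\sqrt2\bmod1$. Let $O\subseteq[0,1]^4$ consist of the points
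$$p_1(t)=(e(t),0,0),\qquad p_2(t)=(0,0,e(t)),$$
$$p_3(t)=(e(t),e(t)),\qquad p_4(t)=(e(t),e(\vartheta t)).$$
Put $A=(\{0,1\}\times O)\cup\{\mathbf 0,\mathbf 1\}$, with the first coordinate cardinal. The points $e(t)$ have positive entries and form an antichain. Hence comparable points of $O$ have parameters in the same $\vartheta$-orbit.

*Every utility gives an invariant function.* Let $u\in\mathcal N$ and $o\ge o'$ in $O$. The pairs $((1,o),(1,o'))$ and $((0,o),(0,o'))$ are related by $R_2^*$ in both directions. Therefore
$$u(1,o)-u(0,o)=u(1,o')-u(0,o').$$
Now use the path
$$p_1(t)\le p_4(t)\ge p_2(\vartheta t)\le p_3(\vartheta t)\ge p_1(\vartheta t).$$
It shows that $w_u(t)=u(1,p_1(t))-u(0,p_1(t))$ is $\vartheta$-invariant.

*Every invariant set gives a utility.* Let $S\subseteq[0,1)$ be an invariant Borel set. Let $u_S$ be the indicator of
$$\{\mathbf 1\}\cup\{(1,p_i(t)):t\in S,\ i\le4\}.$$
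It is isotone, and $w_{u_S}=1_S$.

To check the constraint for $((x,y),(x',y'))\in R_2^*$, we may assume $u_S(x')=1$ and $u_S(y')=0$. Then $x'_1=1$, and there are two cases.

- If $y'_1=0$, the cardinal condition forces $x_1=1$ and $y_1=0$.
- If $y'_1=1$, invariance of $S$ forces $x'=\mathbf 1$. The ordinal condition then forces $x=\mathbf 1$.

In both cases $x\ge x'$ and $y\le y'$, so the constraint follows from isotonicity. Thus $u_S\in\mathcal N$.

*The reduction.* Given a law $\nu$ on $[0,1)$, let $X\sim\nu$ and let $U$ be uniform. Let $(\Phi_C,\Phi_{C'})$ equal each of
$$\bigl((1,p_1(X)),(0,p_1(X))\bigr),\qquad\bigl((0,p_1(U)),(1,p_1(U))\bigr),\qquad\bigl((0,p_1(0)),\mathbf 0\bigr)$$
with probability $\frac13$. For measurable $u\in\mathcal N$,
$$3\,\mathbb Eg_1(u)=\int w_u\,d\nu-\int_0^1w_u(t)\,dt+u(0,p_1(0))-u(\mathbf 0).\tag{5}$$
This is positive for $u=\ell$. So $C'\succsim C$ always fails, and $\succsim$ is antisymmetric.

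Suppose $\nu$ is absolutely continuous. The rotation is ergodic, so $w_u$ is Lebesgue-almost everywhere constant. Then (5) is nonnegative, and the front is $\{C\}$.

Otherwise $\nu$ charges a Lebesgue-null Borel set. The union of its images under the integer powers of $\vartheta$ is invariant and Lebesgue-null. Let $S$ be the complement of this union. For $u_S$, (5) equals $\nu(S)-1<0$, so the front is $\{C,C'\}$.

The scores can be simulated from a sample of $\nu$. A consistent estimator would therefore give measurable functions $\psi_s:[0,1)^s\to[0,1]$ with
$$\int\psi_s\,d\nu^s\to\begin{cases}1&\text{if }\nu\text{ is absolutely continuous,}\\0&\text{otherwise.}\end{cases}\tag{6}$$

*Impossibility of (6).* We will choose integers $0=n_0<n_1<\cdots$ with gaps of at least two. Given functions $f_j:\{0,1\}^{n_j-1}\to\{0,1\}$ for $j\ge1$, define a law $\nu_k$ through binary digits. For $1\le j\le k$, digit $n_j$ is $f_j$ of the preceding digits. All other digits are fresh fair bits.

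For finite $k$, the law $\nu_k$ is absolutely continuous and is carried by a set of Lebesgue measure $2^{-k}$. The law $\nu_\infty$, which uses all the $f_j$, is singular.

Given $n_1,\dots,n_k$, there are only finitely many possible laws $\nu_k$. By (6), choose $s_k>k$ such that $\int\psi_{s_k}\,d\nu_k^{s_k}\ge\frac34$ for all of them. Then choose $n_{k+1}$ so large that $s_k^2\,2^{-(n_{k+1}-1-k)}\le\frac14$.

Now let all values of all the $f_j$ be independent fair bits. Condition on $f_1,\dots,f_k$ and draw $s_k$ points from $\nu_\infty$. Their first $n_{k+1}-1$ digits have the same law as under $\nu_k$. These prefixes are pairwise distinct with probability at least $\frac34$.

When the prefixes are distinct, the later $f_j$ are evaluated at distinct arguments. All later digits are then independent fair bits, exactly as under $\nu_k$. Hence
$$\mathbb E_f\int\psi_{s_k}\,d\nu_\infty^{s_k}\ge\tfrac34-\tfrac14\qquad\text{for all }k.$$
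By (6) and bounded convergence, the left side tends to zero. This is a contradiction.

**Part ii).** Write points of $A$ as $(c,o)$, with $O=A$ if $z=0$. We first show that
$$\mathcal N=\Bigl\{(c,o)\mapsto w\cdot c+v(o):\ w\ge0,\ v\text{ isotone},\ 0\le v\le1-\textstyle\sum_jw_j\Bigr\}.\tag{7}$$
The inclusion $\supseteq$ and the case $z=0$ are immediate. Otherwise, let $o_*$ be the least element of $O$ and let $u\in\mathcal N$. For $h\ge0$, indifference in $R_2^*$ gives
$$u(c,o)-u(c,o_*)=u(0,o)-u(0,o_*),$$
$$u(c+h,o_*)-u(c,o_*)=u(h,o_*)-u(0,o_*).$$
So $c\mapsto u(c,o_*)-u(0,o_*)$ is additive and isotone, hence linear. This gives (7) with $v=u(0,\cdot)$.

Let $u_1,u_2,\dots$ list the cardinal coordinates and the indicators of finite unions of orthants $\{o\ge q\}$ with rational $q$. We claim that $C\succsim C'$ if and only if $\mathbb Eg_1(u_j)\ge0$ for all $j$.

Necessity is clear. For sufficiency, let $\nu,\nu'$ be the laws of the ordinal parts of $\Phi_C,\Phi_{C'}$. By (7) and integration over level sets, it is enough to show $\nu(G)\ge\nu'(G)$ for every upper set $G\subseteq O$ that is measurable for both.

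Let $K\subseteq G$ be compact. Round its points down to the grid of mesh $2^{-r}$, and let $G_r$ be the union of the orthants above the rounded points. The sets $G_r$ decrease to the upper set generated by $K$, whose trace on $O$ lies in $G$. So $\nu(G)\ge\lim_r\nu(G_r)\ge\nu'(K)$. Inner regularity proves the claim.

Now declare that $C$ dominates $C'$ if
$$\min_{j\le s}\frac1s\sum_{i\le s}g_i(u_j)\ge-s^{-1/4}.$$
By Hoeffding's inequality, a true dominance is missed with probability at most $se^{-\sqrt s/2}$, which is summable. A false one is eventually rejected, by the strong law for a single $u_j$. So the preorder, and with it the front, is eventually recovered almost surely. $\square$

### B.5 Proof of Theorem 5

Lemma 3 with $m=s$ shows that each pairwise test has its nominal level. If $C\notin\operatorname{gsd}(\mathcal C)$, some fixed pairwise hypothesis is true, and the static test can reject only by rejecting it. A false assertion of the dynamic test requires rejecting some true pairwise hypothesis, so the union bound applies. The last claim follows from (4) and $\rho_s\to0$. $\square$

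### B.6 Proof of Proposition 1

Fix an irrational $\gamma\in(0,1)$. Define laws $Q_j$ of $(\Phi_C,\Phi_{C'})$ as follows.

- Under $Q_0$, with probability $\frac12$ the pair is $((\gamma,0),(Z,0))$ with $Z\sim\text{Bernoulli}(\gamma)$. Otherwise it is $((1,1),(1,0))$.
- Under $Q_j$ with $j\ge1$, both scores equal $(t,0)$, where $t$ is uniform on $2^{-j}\{0,\dots,2^j\}$.

For summable positive weights $p_j$ and $1\le k\le\infty$, let $P_k$ be proportional to $\sum_{j\le k}p_jQ_j$. Let the range $A_k$ be the set of scores that have positive probability under $P_k$.

Each $A_k$ is a countable chain, so the problem is admissible and the VC dimension is one. Also $\mathbb Eg_1(\ell)>0$, so $C'\succsim C$ fails and $\succsim$ is antisymmetric.

For $k=\infty$, every $u(\cdot,0)$ has equal increments on each dyadic grid. It is thus affine on the dyadic rationals and, by isotonicity, at $\gamma$. So $\mathbb Eg_1(u)\ge0$, and the front is $\{C\}$.

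For finite $k$, start from $u(x)=x_1$ and lower its value at $(\gamma,0)$ slightly. Before the change, each of the finitely many constraints reads $m\gamma+q\ge0$ with $m\in\mathbb Z$ and $q\in\mathbb Q$. It is strict unless $m=0$. So the modified function lies in $\mathcal N$. It has $\mathbb Eg_1(u)<0$, and the front is $\{C,C'\}$.

Suppose an estimator based on the scores alone is consistent in all these problems. Put $p_0=p_1=1$. Given $p_0,\dots,p_k$, choose $s_k$, increasing in $k$, such that under $P_k$ the estimator returns $\{C,C'\}$ at time $s_k$ with probability at least $\frac34$. Put $p_{k+1}=2^{-k}/(4s_k)$.

The total variation distance between $P_k$ and $P_\infty$ is at most $\sum_{j>k}p_j\le1/(4s_k)$. So under $P_\infty$ the estimator is wrong at every time $s_k$ with probability at least $\frac12$, a contradiction. $\square$

### B.7 Proof of Corollary 1

Consistency is Theorem 1(a). If $n-z\ge2$, the ordinal coordinates contain an infinite antichain. By (7) it is shattered with a margin, so the VC dimension is infinite.

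By (7) and the extension formula in the proof of Lemma 1, it suffices to optimize over $w$ and the values of $v$ at the at most $2s$ observed points. The constraints are $w\ge0$, the bounds in (7), and isotonicity among these points. $\square$
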